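\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Lmb}{\mathbf{\Lambda}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\AR}{\textup{MW-AR}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Backlog Growth in Non-Stationary Wireless Networks\\ With Unknown Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wireless schedulers must often serve links whose mean rates drift and can be observed only through feedback. We study this problem under general interference constraints. Suppose that the service rates vary by $O(u^\alpha)$ over any $u$ slots, and that some policy which knows the statistics has backlog $O(T^\beta)$ at time $T$. Nguyen and Modiano showed that a policy tuned to $\alpha$, $\beta$ and $T$ then has sub-linear backlog. We prove that the optimal growth exponent is
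\[
\min\Big\{\alpha+\beta,\ \max\Big\{\frac{1+\beta}{2},\frac{2+\alpha}{3}\Big\}\Big\}
\]
whenever $\beta\ge(1-\alpha)/2$, and in particular whenever $\beta\ge 1/2$. One policy, MW-AR, attains this exponent without knowing $\alpha$, $\beta$ or $T$. The matching lower bound holds on every network with two conflicting links. The exponent can be smaller than the exponent $(2+\alpha)/3$ of non-stationary bandit regret, and it is then attained without estimating the channels. MW-AR also stabilizes the entire stability region of the policies with full statistical knowledge, provided only that the total variation up to time $T$ is $o(T)$. No linear bound on the variation suffices for this.
\end{abstract}

\section{Introduction}

Links in a wireless network share the spectrum, so a scheduler must decide in each time slot which of them may transmit. The Max-Weight policy \cite{TE,Neely} makes this decision from the queue lengths and the service rates. When devices move and channels fade, the rates are unknown, they change over time, and they are seen only on the links that are activated. The scheduler then has to control the queues while it learns.

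Joint learning and scheduling was studied for stationary channels in \cite{SSM}. For time-varying rates, \cite{YSY} combines Max-Weight with discounted upper confidence bounds (UCB), and \cite{HGH,DH} combine Lyapunov drift with adversarial online learning. The stability guarantees of these three works require a reference schedule with a fixed positive slack, and \cite{HGH,DH} also require that schedule to vary slowly. The regret bounds of \cite{KS,LK} allow arbitrary channels, but concern a single queue and the best fixed channel. Liang and Modiano \cite{LM} constrain the environment only through the backlog of an offline policy, but their scheduler sees the current network state before it acts.

Our starting point is the work of Nguyen and Modiano \cite{NM}, which needs neither slack nor knowledge of the current state. They assume that the mean service rates vary by $O(u^\alpha)$ over any $u$ slots. They consider the region $\Lmb_s(\beta)$ in which some policy that knows the statistics has expected backlog $O(T^\beta)$. Their main theorem \cite[Theorem 3]{NM} states that their policy MW-UCB is mean rate stable on $\Lmb_s(\beta)$ for $\alpha,\beta<1$. Its proof tunes the policy to $\alpha$, $\beta$ and $T$, and bounds the expected backlog by
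\begin{equation}\label{eq:old}
O\Big(T^{\frac{3+\beta}{4}}+T^{1-\frac{(1+\beta)(1-\alpha)}{12}}\sqrt{\log T}\Big).
\end{equation}
This leaves open how fast the backlog must grow, and whether one policy can stabilize everything that is stabilizable with known statistics.

In this paper we address both questions. Our contributions are the following.
\begin{itemize}
\item We give one policy, Max-Weight with Adaptive Restarts (MW-AR), that stabilizes the whole idealized stability region whenever the total variation up to time $T$ is $o(T)$. We show that $o(T)$ cannot be replaced by $\eta T$ for any $\eta>0$.
\item Let $B$ bound the backlog of a policy that knows the statistics, and let $V\ge1$ bound the total variation. For $B\ge\sqrt{T/V}$ we prove that the minimax backlog at time $T$ has order
\begin{equation}\label{eq:rate}
R(T,B,V)=\min\big\{BV,\ \sqrt{BT}+V^{1/3}T^{2/3}\big\}.
\end{equation}
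Without knowing $T$, $B$ or $V$, MW-AR attains the second expression in the minimum up to a constant, and the first up to a factor $O(\log^2T)$.
\item We deduce the optimal growth exponent on $\Lmb_s(\beta)$ for all $\beta\ge(1-\alpha)/2$. For smaller $\beta$ we still lower the exponent in \eqref{eq:old}, but our upper and lower bounds do not match.
\end{itemize}
The term $V^{1/3}T^{2/3}$ is familiar from non-stationary bandits \cite{BGZ,CWZZ}. The term $\sqrt{BT}$ is a cost of not knowing the future, and it persists when the current channel state is known exactly. The term $BV$ shows that both costs can be avoided when the traffic can be served with small buffers.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:stab} states the results on stability and growth. Section~\ref{sec:alg} develops and analyzes MW-AR. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

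\section{Preliminaries and Problem Formulation}\label{sec:model}

\subsection{Network Model}

We use the single-hop model of \cite{NM}. There is a set $E$ of $n$ links and an arbitrary non-empty set $\Mm\subseteq\{0,1\}^E$ of admissible link activations. In slot $t=0,1,\dots$, link $e$ receives traffic $a_e(t)$ and has service capacity $\theta_e(t)$. Both are non-negative and bounded by a known constant, which we normalize to $1$. The pairs of vectors $(a(t),\theta(t))$ are independent over time, with means $(\lambda(t),\mu(t))$. An \emph{instance} is the sequence of their distributions.

The scheduler chooses $x(t)\in\Mm$ before seeing $a(t)$ or $\theta(t)$. It then observes $a(t)$ and the capacities of the activated links. The queues start empty and evolve as
\begin{equation}\label{eq:queue}
Q_e(t+1)=\big(Q_e(t)+a_e(t)-\theta_e(t)x_e(t)\big)^+,\qquad e\in E.
\end{equation}
Two links \emph{conflict} if each is active in some element of $\Mm$, but no element activates both.

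\subsection{Notations}

We write $u\cdot v$ for the inner product and $u\circ v$ for the entrywise product. Quotients, positive parts and inequalities of vectors are entrywise. The history before slot $t$ is $\Ff_t$. Logarithms are natural. Let
\[
\Mm^{\downarrow}=\{x\in\{0,1\}^E: x\le x'\text{ for some }x'\in\Mm\},\qquad P=\operatorname{conv}(\Mm^{\downarrow}).
\]
If $0\le y\le y'$ and $y'\in P$, then $y\in P$. To see this, take a random element of $\Mm^\downarrow$ with mean $y'$, and keep each active link $e$ with probability $y_e/y'_e$.

\subsection{Policy Space and Problem Statement}

An \emph{admissible} policy chooses $x(t)$ from its past observations and private randomness, by a rule that does not depend on the instance. An \emph{idealized} policy may also depend on the instance. In \cite{NM} an idealized policy is told only the current means. However, their stability regions ask only that a suitable policy exist for the given instance, so the instance can be built into that policy. The two conventions therefore give the same regions.

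We seek one admissible policy whose backlog is as small as possible on all instances that idealized policies can serve.

\section{Stability and Backlog Growth for Non-Stationary Networks}\label{sec:stab}

\subsection{Assumptions on Non-Stationary Dynamics}

The total variation of the mean service rates is
\[
\gamma(t_1,t_2)=\sum_{t=t_1+1}^{t_2}\|\mu(t)-\mu(t-1)\|_\infty,\qquad \gamma_T=\gamma(0,T).
\]
The next two assumptions are made throughout \cite{NM}. We use them only where we say so.

\begin{assumption}\label{as:var}
For a given $\alpha\in[0,1)$, we have $\gamma(t_1,t_2)=O((t_2-t_1)^\alpha)$ uniformly in $t_1<t_2$.
\end{assumption}

\begin{assumption}\label{as:min}
There is $\mu_{\min}>0$ with $\mu_e(t)\ge\mu_{\min}$ for all $e$ and $t$.
\end{assumption}

\subsection{Performance Metrics}

Let $Q_T^\pi=\EE[\sum_{e}Q_e^\pi(T)]$. A policy $\pi$ is \emph{mean rate stable} on an instance if $Q^\pi_T=o(T)$.

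\begin{definition}[Stability Regions \cite{NM}]
The idealized region $\Lmb_s$ consists of the instances on which some idealized policy is mean rate stable. The approximate region $\Lmb_s(\beta)$ consists of those on which some idealized policy has $Q_T^\pi=O(T^\beta)$.
\end{definition}

The regions $\Lmb_s(\beta)$ with $\beta<1$ do not exhaust $\Lmb_s$. For example, a link overloaded by $1/\log t$ at large times $t$ has backlog of order $T/\log T$. The value $\beta=1/2$ is of particular interest, because $\Lmb_s(1/2)$ contains the closed capacity region of a stationary network \cite[proof of Theorem 2]{NM}.

\begin{definition}[Feasibility]
For $B\ge1$, an instance is $(B,T)$-feasible if some idealized policy $\pi$ has $Q_t^\pi\le B$ for all $t\le T$.
\end{definition}

\subsection{The Stability Region and the Optimal Growth Exponent}

The policy MW-AR in the next two theorems is defined in Section~\ref{sec:algdef}. It depends only on $\Mm$.

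\begin{theorem}\label{thm:region}
\begin{enumerate}
\item[(i)] MW-AR is mean rate stable on every instance in $\Lmb_s$ with $\gamma_T=o(T)$.
\item[(ii)] Suppose two links conflict, and let $\eta\in(0,1]$. Every admissible policy fails to be mean rate stable on some instance in $\Lmb_s(0)$ that satisfies Assumption~\ref{as:min} and has $\gamma_T\le\eta T$ for all $T$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:exponent}
Let $\alpha,\beta\in[0,1)$ and
\[
\rho=\min\Big\{\alpha+\beta,\ \max\Big\{\frac{1+\beta}{2},\frac{2+\alpha}{3}\Big\}\Big\}.
\]
Consider the instances in $\Lmb_s(\beta)$ that satisfy Assumptions~\ref{as:var} and~\ref{as:min}.
\begin{enumerate}
\item[(i)] If $\beta\ge(1-\alpha)/2$, then $Q_T^{\AR}=O(T^\rho\log^2T)$ on every such instance, and the logarithmic factor can be dropped when $\rho<\alpha+\beta$. If $\beta<(1-\alpha)/2$, then $Q_T^{\AR}=O(T^{(1+\alpha)/2}\log^2T)$.
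\item[(ii)] Suppose two links conflict. For every admissible policy $\pi$ there is such an instance with $\limsup_{T\to\infty}Q_T^\pi/T^\rho>0$.
\end{enumerate}
\end{theorem}

Parts (i) are proved in Section~\ref{sec:results} and parts (ii) in Section~\ref{sec:infinite}. Our upper bounds have a strictly smaller exponent than \eqref{eq:old} for all $\alpha,\beta\in[0,1)$. Table~\ref{tab:exp} gives examples.

\begin{table}[ht]
\centering
\caption{Growth exponents of the expected backlog}\label{tab:exp}
\smallskip
\begin{tabular}{cccc}
\toprule
$(\alpha,\beta)$ & Bound \eqref{eq:old} & Optimal exponent $\rho$ & Governing term in \eqref{eq:rate}\\
\midrule
$(0,1/2)$ & $7/8$ & $1/2$ & $BV$\\
$(1/10,1/2)$ & $71/80$ & $3/5$ & $BV$\\
$(1/2,1/2)$ & $15/16$ & $5/6$ & $V^{1/3}T^{2/3}$\\
$(1/4,3/4)$ & $15/16$ & $7/8$ & $\sqrt{BT}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Scheduling With Unknown Statistics and Unknown Variation}\label{sec:alg}

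\subsection{Max-Weight With and Without Channel Estimates}

One way to handle unknown rates, taken in \cite{SSM,YSY,NM}, is to run Max-Weight with optimistic estimates of them. Our version of this approach costs $\sqrt{BT}+V^{1/3}T^{2/3}$.

A second way is to use the queue lengths alone as weights. For constant rates this is known to be stable, through the Lyapunov function $\sum_eQ_e^2/\mu_e$. Two difficulties arise in our setting. First, each unit of variation can multiply this function by a constant, which leads to a bound exponential in $V$. We avoid this by scheduling on a virtual queue that is reset whenever it reaches a threshold. Second, bursts of size $B$ add order $B$ to the drift bound in every slot, which brings back $\sqrt{BT}$. We avoid this with a Lyapunov function whose drift bound does not depend on $B$. With a threshold of order $B+\sqrt{T/V}$, only $O(V)$ resets then occur in expectation.

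The scheduler does not know which approach is better or which threshold to use. It can, however, see when a virtual queue overflows, and it uses these events to search over both choices.

\subsection{The MW-AR Algorithm}\label{sec:algdef}

MW-AR executes a sequence of \emph{runs}. A run has a threshold $K\ge1$ and is either \emph{blind} or \emph{optimistic}. A run that starts in slot $s$ keeps a virtual queue $U$ with $U(s)=0$. In slot $t$ it activates
\begin{equation}\label{eq:mw}
x(t)\in\operatorname*{arg\,max}_{x\in\Mm}\ \sum_{e\in E}U_e(t)^+\,\bar\mu_e(t)\,x_e,
\end{equation}
where the index $\bar\mu_e(t)\ge0$ is defined below. It credits service only to links with a positive virtual queue:
\begin{equation}\label{eq:virtual}
\tx_e(t)=x_e(t)\one\{U_e(t)>0\},\qquad U(t+1)=U(t)+a(t)-\theta(t)\circ\tx(t).
\end{equation}
The run \emph{overflows}, and ends, at the first time $t$ with $\max_eU_e(t)\ge K$. The next run starts in slot $t$. The physical queues are never reset.

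A blind run uses $\bar\mu_e(t)=1$. To define an optimistic run, divide time into consecutive \emph{epochs} of lengths $H=1,2,4,\dots$. An optimistic run in an epoch of length $H$ is cut, from its start, into \emph{frames} of
\begin{equation}\label{eq:d}
d=\min\big\{H,\lceil(\kappa H/K)^2\rceil\big\}\quad\text{slots},\qquad \kappa=5000n.
\end{equation}
Let $N_e(t)$ count the slots $u<t$ of the current frame with $\tx_e(u)=1$. Let $\hat\mu_e(t)$ be the average of $\theta_e(u)$ over those slots. The index is $1$ if $N_e(t)=0$, and otherwise
\begin{equation}\label{eq:index}
\bar\mu_e(t)=\hat\mu_e(t)+d^{1/4}N_e(t)^{-3/4}.
\end{equation}
As in the MOSS index \cite{AB}, the bonus exceeds $N_e(t)^{-1/2}$ by a factor that depends only on $d/N_e(t)$. This avoids a logarithmic loss.

Algorithm~\ref{alg} gives the order of the runs. Each level splits a budget equally among dyadic thresholds, an idea from the universal restart strategy of \cite{LSZ}. Each slot requires one Max-Weight computation.

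\begin{algorithm}[ht]
\caption{Max-Weight with Adaptive Restarts (\textbf{MW-AR})}\label{alg}
\KwIn{the set $\Mm$ of admissible link activations}
\For{each epoch, of length $H=1,2,4,\dots$}{
 \For{level $j=0,1,2,\dots$, stopping as soon as the epoch ends}{
  Execute one optimistic run with threshold $2^j$\;
  \For{$i=0,\dots,j$}{
   Execute a batch of $\lfloor 2^{j-i}/(j+1)\rfloor$ blind runs with threshold $2^i$\;
  }
 }
}
\end{algorithm}

\subsection{Throughput-Optimality and Backlog Bounds}\label{sec:results}

The analysis of blind runs rests on the following Lyapunov function, constructed in Appendix~\ref{app:pot}. Property (d) is the essential one. It says that an error of order $B$ in the weights cannot make the first-order drift positive.

\begin{lemma}\label{lem:pot}
For every $B\ge1$ there are differentiable functions $\Psi_\mu:\RR^E\to\RR$, indexed by $\mu\in[\mu_{\min},1]^E$, with the following properties. The constant $C$ depends only on $n$ and $\mu_{\min}$.
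\begin{enumerate}
\item[(a)] $\Psi_\mu(z)\ge\|z\|_2^2$ and $\Psi_\mu(0)\le CB^2$.
\item[(b)] $\nabla\Psi_\mu$ is $C$-Lipschitz.
\item[(c)] $|\Psi_\mu(z)-\Psi_{\mu'}(z)|\le C(\|z\|_2^2+B^2)\|\mu-\mu'\|_\infty$.
\item[(d)] If $v\in\{-1,0,1\}^E$ and $z\cdot v\le nB$, then $\nabla\Psi_\mu(z)\cdot(\mu\circ v)\le0$.
\end{enumerate}
\end{lemma}

The geometric idea is to flatten a ball along finitely many directions. It appears in the work of Dupuis and Ishii on the Skorokhod problem \cite{DI} and of Adler et al.\ on greedy dynamics in polytopes \cite{Adler}; see also \cite{Harks}. Related boundedness results for Max-Weight are in \cite{AJS,STG}. Here we also need (b) to handle noise and (c) to handle drifting rates.

We can now prove the main upper bound.

\begin{theorem}\label{thm:upper}
For all $T\ge1$ and $B\ge1$, and on every $(B,T)$-feasible instance,
\begin{equation}\label{eq:ub1}
Q_T^{\AR}\le C_1\big(\sqrt{BT}+\gamma_T^{1/3}T^{2/3}\big),
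\end{equation}
where $C_1$ depends only on $n$. If Assumption~\ref{as:min} holds and $V=1+\gamma_T$, then also
\begin{equation}\label{eq:ub2}
Q_T^{\AR}\le C_2\big(BV+\sqrt{TV}\big)\log^2(2T),
\end{equation}
where $C_2$ depends only on $n$ and $\mu_{\min}$.
\end{theorem}

\begin{proof}
Every policy has $Q_T^\pi\le nT$, so we may assume $B\le T$.

We first bound the cost of a run that starts in slot $s$ with threshold $K$. By \eqref{eq:virtual}, $-1<U_e(t)<K+1$ up to and including its final time. Over the same period,
\[
Q_e(t)\le Q_e(s)+U_e(t)+1.
\]
This follows by induction from \eqref{eq:queue}, since $\tx(t)\le x(t)$ and the right side is always positive. Hence the run raises the total backlog by at most $n(K+2)\le3nK$.

Fix an epoch that starts before $T$. Its length satisfies $H\le T$. Let $J$ be its last level that starts before $T$. The thresholds of level $j$ sum to at most $2^{j+1}$. Up to time $T$, the epoch therefore raises the backlog by at most $12n2^J$.

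Suppose that each level $j\ge j_0$, given the history at its start, is completed by time $T$ with probability at most $1/4$. Then $\PP(J\ge j_0+i)\le4^{-i}$, and so $\EE[2^J]\le2^{j_0+1}$. The expected contribution of the epoch is then at most
\begin{equation}\label{eq:epoch}
24n\,2^{j_0}.
\end{equation}
A level is completed only if all its runs overflow. We obtain one valid $j_0$ from each kind of run. The next lemma is proved in Appendix~\ref{app:opt}.

\begin{lemma}\label{lem:opt}
There is $C_3\ge2$, depending only on $n$, with the following property. On a $(B,T)$-feasible instance, consider an optimistic run in an epoch of length $H$ with threshold
\[
K\ge C_3\big(\sqrt{BH}+\gamma_T^{1/3}H^{2/3}\big).
\]
Given the history at its start, it overflows by time $T$ with probability at most $1/4$.
\end{lemma}

Thus \eqref{eq:epoch} holds with $2^{j_0}\le2C_3(\sqrt{BH}+\gamma_T^{1/3}H^{2/3})$. Summing over the powers of two $H\le T$ gives \eqref{eq:ub1}.

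For the second bound we use the following lemma, proved in Appendix~\ref{app:blind}.

\begin{lemma}\label{lem:blind}
There is $C_4\ge2$, depending only on $n$ and $\mu_{\min}$, with the following property. On a $(B,T)$-feasible instance satisfying Assumption~\ref{as:min}, consider a batch of consecutive blind runs with a common threshold $K\ge C_4B$. Given the history at its start, the expected number of its runs that overflow by time $T$ is at most
\[
C_4\big(1+\gamma_T+T/K^2\big).
\]
\end{lemma}

Let $K$ be the least power of two with $K\ge C_4B+\sqrt{T/V}$. The expectation in Lemma~\ref{lem:blind} is then at most $2C_4V$. By Markov's inequality, a batch of at least $m=\lceil8C_4V\rceil$ such runs is completed with probability at most $1/4$.

Level $j$ contains such a batch whenever $2^j/(j+1)\ge Km$. The left side is non-decreasing in $j$, so we may take $j_0$ to be the least such $j$. Since $B\le T$ and $V\le T+1$,
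\[
2^{j_0}=O\big(Km\log(2Km)\big)=O\big((BV+\sqrt{TV})\log(2T)\big).
\]
Summing \eqref{eq:epoch} over at most $1+\log_2T$ epochs gives \eqref{eq:ub2}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:region}(i) and~\ref{thm:exponent}(i)]
Let $\pi$ be the idealized policy in the definition of the region. Apply Theorem~\ref{thm:upper} with $B=\max\{1,\max_{t\le T}Q_t^\pi\}$.

On $\Lmb_s$ we have $B=o(T)$. If also $\gamma_T=o(T)$, then \eqref{eq:ub1} is $o(T)$.

On $\Lmb_s(\beta)$ under Assumption~\ref{as:var}, we have $B=O(T^\beta)$ and $1+\gamma_T=O(T^\alpha)$. The exponent in \eqref{eq:ub1} is $\max\{(1+\beta)/2,(2+\alpha)/3\}$. The exponent in \eqref{eq:ub2} is $\max\{\alpha+\beta,(1+\alpha)/2\}$, which equals $\alpha+\beta$ exactly when $\beta\ge(1-\alpha)/2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section, links $1$ and $2$ conflict. All other links receive no traffic, and $\theta_e(t)=1$ for $e\ne1$. We call a slot \emph{idle} if it has no arrivals and $\theta_1(t)=1/2$.

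\subsection{Finite Horizon}

\begin{theorem}\label{thm:lower}
Let $8\le B\le T$ and $1\le V\le T$. For every admissible policy $\pi$ there is a $(B,T)$-feasible instance with $\mu_{\min}=1/4$ and $\gamma_T\le V$ on which
\[
Q_T^\pi\ge c\,R(T,B,V),
\]
where $R$ is defined in \eqref{eq:rate} and $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
We divide time into blocks, and make link $1$ slightly faster in one half of each block. An idealized policy serves link $1$ in that half, and the arrivals are heavy enough to require this gain. An admissible policy misses the gain if the rates are either unpredictable or too noisy to learn. The next lemma covers both cases and is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:gadget}
Let $L,N\ge1$ be integers, and let $\varepsilon>0$ satisfy $\varepsilon^2\min\{L,N\}\le1/256$. Fix an admissible policy $\pi$, a slot $t_0$, and the instance before $t_0$. Put $t_1=t_0+2LN$. The instance can be continued on the slots $[t_0,t_1)$ so that:
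\begin{enumerate}
\item[(a)] $\mu_1$ starts within $\varepsilon$ of $1/2$ and stays in $[1/4,3/4]$. It changes only at $t_0+L,t_0+2L,\dots$, by at most $2\varepsilon$ each time.
\item[(b)] Some fixed sequence of activations, started from empty queues at $t_0$, has expected total backlog at most $8L$ at every time in $[t_0,t_1]$.
\item[(c)] $Q_{t_1}^\pi\ge\varepsilon LN/4$.
\end{enumerate}
\end{lemma}

We use one of the following two choices, in both cases with $N=\lfloor T/(2L)\rfloor\ge T/(4L)$:
\begin{align}
L&=\lfloor B/8\rfloor, & \varepsilon&=\tfrac1{16}\min\big\{VL/T,\sqrt{L/T}\big\};\label{eq:choice1}\\
L&=\big\lfloor\min\{B/8,(T/V)^{2/3}\}\big\rfloor, & \varepsilon&=\tfrac1{16}VL/T.\label{eq:choice2}
\end{align}
The first has $N\varepsilon^2\le1/256$ and the second has $L\varepsilon^2\le1/256$. Apply Lemma~\ref{lem:gadget} with $t_1=T$, and make all other slots idle. The instance is $(B,T)$-feasible because $8L\le B$.

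Before time $T$ the rate makes at most $2N$ jumps, of total size at most $4\varepsilon N\le V/8$. Its return to $1/2$ at time $T$ at most doubles this. Hence $\gamma_T\le V/4$.

Finally, $Q_T^\pi\ge\varepsilon T/16$. Up to an absolute constant, this is at least $\min\{BV,\sqrt{BT}\}$ for \eqref{eq:choice1}, and at least $\min\{BV,V^{1/3}T^{2/3}\}$ for \eqref{eq:choice2}. The larger of these two quantities is at least $R(T,B,V)/2$.
\end{proof}

The instance for \eqref{eq:choice1} is deterministic. Its bound holds even if the policy sees $a(t)$ and $\theta(t)$ before it chooses $x(t)$.

\begin{corollary}\label{cor:minimax}
Let $8\le B\le T$, $1\le V\le T$ and $B\ge\sqrt{T/V}$. Over admissible policies, and over $(B,T)$-feasible instances with $\mu_{\min}=1/4$ and $\gamma_T\le V$, the minimax value of $Q_T^\pi$ is $\Theta(R(T,B,V))$. The constants depend only on $n$.
\end{corollary}

\begin{proof}
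In view of Theorem~\ref{thm:lower} and \eqref{eq:ub1}, it remains to attain $O(BV)$ by a policy that may depend on $T$, $B$ and $V$. Repeat blind runs with threshold $K=C_4B$, without epochs. Since $T/K^2\le V$, Lemma~\ref{lem:blind} bounds the expected number of runs by $O(V)$. Each run adds at most $3nK$ to the backlog.
\end{proof}

\subsection{Infinite Horizon}\label{sec:infinite}

\begin{proof}[Proof of Theorems~\ref{thm:region}(ii) and~\ref{thm:exponent}(ii)]
Let $T_k=16^k$. For all large $k$ in increasing order, we fill the slots $[T_k,2T_k)$ with the construction of Theorem~\ref{thm:lower} for parameters $(T_k,B_k,V_k)$ given below. We call this stage $k$. Lemma~\ref{lem:gadget} allows us to choose each stage after the earlier ones are fixed. All other slots are idle. Then
\[
Q^\pi_{2T_k}\ge c\,R(T_k,B_k,V_k),
\]
and stage $k$ has variation at most $V_k/4$, including the final return to $1/2$.

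An idealized policy follows Lemma~\ref{lem:gadget}(b) in each stage. At most $T_k$ units reach each link in stage $k$, so it can empty both queues in the $14T_k$ idle slots that follow. Its expected backlog is thus at most $B_k$ throughout $[T_k,T_{k+1}]$.

For Theorem~\ref{thm:region}(ii), take $B_k=8$ and $V_k=\eta T_k$. The instance lies in $\Lmb_s(0)$ and has $\gamma_T\le\sum_{T_k\le T}\eta T_k/4\le\eta T$. On the other hand, $Q^\pi_{2T_k}\ge c\eta T_k$.

For Theorem~\ref{thm:exponent}(ii) with $\alpha>0$, take $B_k=8T_k^\beta$ and $V_k=T_k^\alpha$. The instance lies in $\Lmb_s(\beta)$, and $Q^\pi_{2T_k}\ge cT_k^\rho$. To check Assumption~\ref{as:var}, fix an interval of length $u\ge1$. The stages with $T_k\le u$ contribute $\sum_{T_k\le u}T_k^\alpha/4=O(u^\alpha)$. The interval meets at most one stage with $T_k>u$. In that stage $\varepsilon\le1/16$ and $\varepsilon/L\le T_k^{\alpha-1}/16$. It therefore contributes at most
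\[
\tfrac14+2\varepsilon(1+u/L)\le\tfrac38+\tfrac18uT_k^{\alpha-1}\le u^\alpha .
\]

For $\alpha=0$ we have $\rho=\beta$, and a simpler instance works. Let all capacities equal $1$. Give links $1$ and $2$ one unit of traffic each in the $\lceil T_k^\beta\rceil$ slots before $2T_k$, and none at other times. Every policy has backlog at least $T_k^\beta$ at time $2T_k$. A fixed schedule clears each burst before the next, so the instance lies in $\Lmb_s(\beta)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that one untuned policy achieves the full idealized stability region under sub-linear variation. The same policy attains the optimal backlog exponent for all $\beta\ge(1-\alpha)/2$.

Some questions remain open. For $\beta<(1-\alpha)/2$, we have shown only that the exponent lies between $\alpha+\beta$ and $(1+\alpha)/2$. We do not know whether an untuned policy must pay a logarithmic factor in \eqref{eq:ub2}. Finally, the constant $C_1$ is polynomial in $n$, but the constant $C_2$ that our proof gives grows at least exponentially in $n$.

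\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

Let $\Dd=\{-1,0,1\}^E$, and let $\Ss$ be the finite family of subspaces spanned by subsets of $\Dd$. Let $\delta>0$ be the least Euclidean distance from $v$ to $S$, over all $S\in\Ss$ and $v\in\Dd\setminus S$. It depends only on $n$. Define $h_0=0$ and
\[
h_{k+1}=2\Big(h_k+\frac{2nB+\sqrt n\,h_k}{\delta\sqrt{\mu_{\min}}}\Big),\qquad 0\le k<n.
\]
Then $h_{k+1}>2h_k$, and $h_n/B$ depends only on $n$ and $\mu_{\min}$.

Put $\|z\|_\mu^2=\sum_ez_e^2/\mu_e$, so that $\|z\|_2\le\|z\|_\mu\le\|z\|_2/\sqrt{\mu_{\min}}$. Write $S^\perp$ for the Euclidean orthogonal complement of $S$, and define
\[
f_S(z)=\|z\|_\mu^2-\min_{w\in S^\perp}\|z-w\|_\mu^2+h_{\dim S}^2,\qquad \Phi_\mu(z)=\max_{S\in\Ss}f_S(z).
\]
The minimizer $w$ is the projection of $z$ onto $S^\perp$ in the norm $\|\cdot\|_\mu$. Hence $f_S(z)=\|w\|_\mu^2+h^2_{\dim S}$ is a convex quadratic with gradient $2w/\mu$. It follows that $\Phi_\mu$ is convex, locally Lipschitz, and differentiable almost everywhere.

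Fix $z$ and a maximizing $S$. Let $w$ be the corresponding projection, and let $k=\dim S$. If $\Phi_\mu$ is differentiable at $z$, then $\nabla\Phi_\mu(z)=2w/\mu$. Comparison with $f_{\{0\}}(z)=\|z\|_\mu^2$ gives
\begin{equation}\label{eq:near}
\|z-w\|_\mu\le h_k,\qquad \|z\|_\mu^2\le\Phi_\mu(z)\le\|z\|_\mu^2+h_k^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:sign}
v\in\Dd\ \text{ and }\ z\cdot v\le2nB\quad\Longrightarrow\quad w\cdot v\le0 .
\end{equation}
Suppose instead that $w\cdot v>0$. Then $v\notin S$, so $S'=\operatorname{span}(S\cup\{v\})\in\Ss$ has dimension $k+1$. By \eqref{eq:near}, $w\cdot v\le2nB+\sqrt n\,h_k$. Let $v'$ be the Euclidean projection of $v$ onto $S^\perp$. Then $\|v'\|_2\ge\delta$ and $v'\cdot v=\|v'\|_2^2$. The vector
\[
w'=w-\frac{w\cdot v}{\|v'\|_2^2}\,v'
\]
lies in $(S')^\perp$ and satisfies
\[
\|z-w'\|_\mu\le h_k+\frac{w\cdot v}{\delta\sqrt{\mu_{\min}}}\le\frac{h_{k+1}}2 .
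\]
Thus $f_{S'}(z)\ge\|z\|_\mu^2+\frac34h_{k+1}^2>\|z\|_\mu^2+h_k^2\ge\Phi_\mu(z)$. This contradiction proves \eqref{eq:sign}.

The same pair $(S,w)$ gives a lower bound on $\Phi_{\mu'}(z)$ for any other $\mu'$. Therefore
\begin{equation}\label{eq:mudep}
\Phi_\mu(z)-\Phi_{\mu'}(z)\le\sum_e\big(z_e^2-(z_e-w_e)^2\big)\Big(\frac1{\mu_e}-\frac1{\mu'_e}\Big)\le\frac{\|z\|_2^2+h_n^2}{\mu_{\min}^2}\|\mu-\mu'\|_\infty .
\end{equation}
The final bound also holds with $\mu$ and $\mu'$ exchanged.

Now let $\xi$ be uniform on $[-1,1]^E$, and set
\[
\Psi_\mu(z)=\EE\,\Phi_\mu(z+B\xi).
\]
Property (a) follows from \eqref{eq:near} and Jensen's inequality. Property (c) follows from \eqref{eq:mudep}. By dominated convergence, $\Psi_\mu$ is differentiable with $\nabla\Psi_\mu(z)=\EE\,\nabla\Phi_\mu(z+B\xi)$. If $v\in\Dd$ and $z\cdot v\le nB$, then $(z+B\xi)\cdot v\le2nB$ for every $\xi$. Since $(2w/\mu)\cdot(\mu\circ v)=2w\cdot v$, property (d) follows from \eqref{eq:sign}.

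For (b), write $\nabla\Phi_\mu(z)=2z/\mu+G(z)$. By \eqref{eq:near}, $\|G\|_2\le2h_n/\mu_{\min}$ almost everywhere. The laws of $z+B\xi$ and $z'+B\xi$ are at total variation distance at most $\|z-z'\|_1/(2B)$. Hence
\[
\|\nabla\Psi_\mu(z)-\nabla\Psi_\mu(z')\|_2\le\frac{2}{\mu_{\min}}\|z-z'\|_2+\frac{2h_n}{\mu_{\min}B}\|z-z'\|_1 .
\]
This proves (b), because $h_n/B$ does not depend on $B$. \qed

\section{Guarantees for the Virtual Queues}

We first describe the arrivals in terms of the idealized policy $\pi$ that witnesses $(B,T)$-feasibility. Let $q(t)=\EE[Q^\pi(t)]$, which lies in $[0,B]^E$ for $t\le T$. The amount that $\pi$ removes from link $e$ in slot $t$ lies between $0$ and $\theta_e(t)x_e^\pi(t)$. Since $x^\pi(t)$ is independent of $\theta(t)$, the mean of this amount can be written as $\mu_e(t)y_e(t)$ with $0\le y_e(t)\le\EE[x^\pi_e(t)]$. We obtain deterministic vectors $y(t)\in P$ with
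\[
\lambda(t)=\mu(t)\circ y(t)+q(t+1)-q(t).
\]

Consider a run that starts in slot $s<T$, and condition on the history at its start. Let $\sigma$ be the earlier of $T$ and the time at which the run ends. For $s\le t\le\sigma$ define
\[
Z(t)=U(t)-q(t)+q(s).
\]
Then $Z(s)=0$ and $\|Z(t)-U(t)\|_\infty\le B$. For $s\le t<\sigma$,
\begin{equation}\label{eq:Z}
\|Z(t+1)-Z(t)\|_\infty\le2,\qquad \EE[Z(t+1)-Z(t)\mid\Ff_t]=\mu(t)\circ\big(y(t)-\tx(t)\big).
\end{equation}
Let $p$ be the probability that the run overflows by time $T$. If $K\ge2B$, such an overflow forces $\|Z(\sigma)\|_\infty\ge K/2$. Hence
\begin{equation}\label{eq:over}
pK^2/4\le\EE\|Z(\sigma)\|_2^2 .
\end{equation}
Finally, the weights in \eqref{eq:mw} are non-negative and vanish wherever $\tx(t)$ differs from $x(t)$. So
\begin{equation}\label{eq:greedy}
\big(U(t)^+\circ\bar\mu(t)\big)\cdot\big(y-\tx(t)\big)\le0\qquad\text{for all }y\in P.
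\end{equation}

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

If $B>H$, then $K>H$ and the run cannot overflow. So assume $B\le H$, which gives $K\ge2B$.

By \eqref{eq:Z}, for $s\le t<\sigma$,
\[
\EE\big[\|Z(t+1)\|_2^2-\|Z(t)\|_2^2\mid\Ff_t\big]\le2\,U(t)\cdot\big(\mu(t)\circ(y(t)-\tx(t))\big)+6nB .
\]
Replacing $U(t)$ by $U(t)^+$ can only increase the right side, since $\tx_e(t)=0$ when $U_e(t)\le0$. By \eqref{eq:greedy}, we may then replace $\mu(t)$ by $\mu(t)-\bar\mu(t)$. Since $U_e(t)^+\le K$, the inner product is at most $K\sum_er_e(t)$, where
\[
r_e(t)=\big(\mu_e(t)-\bar\mu_e(t)\big)^++\tx_e(t)\big(\bar\mu_e(t)-\mu_e(t)\big)^+ .
\]
Summing up to the bounded stopping time $\sigma$ and using \eqref{eq:over}, we get
\begin{equation}\label{eq:optdrift}
pK^2/4\le6nBH+2K\sum_e\EE\sum_{t=s}^{\sigma-1}r_e(t).
\end{equation}

Fix a link $e$ and a frame. Let $X_k$ be the sum of $\theta_e(t)-\mu_e(t)$ over the first $k$ slots $t<\sigma$ of the frame with $\tx_e(t)=1$, or over all such slots if there are fewer than $k$. Whether slot $t$ is counted is determined by $\Ff_t$. So $(X_k)$ is a martingale whose increments lie in predictable intervals of length $1$. The maximal Azuma--Hoeffding inequality gives $\PP(\max_{k\le m}|X_k|\ge u)\le2\exp(-2u^2/m)$. Integrating, $\EE\max_{k\le m}X_k^4\le m^2$.

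Let
\[
Y=\max_{1\le k\le d}\big(|X_k|/k-d^{1/4}k^{-3/4}\big)^+ .
\]
Since $(u-v)^+\le u^4/v^3$ for $u\ge0$ and $v>0$, we have $Y\le d^{-3/4}\max_{k\le d}X_k^4k^{-7/4}$. Grouping the indices into the ranges $2^i\le k<2^{i+1}$ gives
\[
\EE Y\le d^{-3/4}\sum_{i\ge0:\,2^i\le d}4^{i+1}2^{-7i/4}\le\frac{4}{1-2^{-1/4}}\,d^{-1/2}\le26\,d^{-1/2}.
\]

Let $T'$ be the earlier of $T$ and the end of the epoch. Put $g=\gamma(s,T')\le\min\{\gamma_T,H\}$, and let $g'$ be the part of this variation that occurs within the frame. Consider a slot $t<\sigma$ of the frame. If $N_e(t)=0$, then $r_e(t)\le\tx_e(t)$. If $N_e(t)=k\ge1$, then
\[
|\hat\mu_e(t)-\mu_e(t)|\le g'+|X_k|/k\le g'+Y+d^{1/4}k^{-3/4},
\]
and \eqref{eq:index} gives $r_e(t)\le g'+Y+2\tx_e(t)d^{1/4}k^{-3/4}$. Each value of $N_e(t)$ occurs at most once together with $\tx_e(t)=1$, and $\sum_{k\le d}k^{-3/4}\le4d^{1/4}$. So the expected sum of $r_e(t)$ over the frame is at most
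\[
dg'+26\sqrt d+1+8\sqrt d\le dg'+35\sqrt d .
\]

There are at most $\lceil H/d\rceil\le2H/d$ frames. Hence $\EE\sum_{t=s}^{\sigma-1}r_e(t)\le dg+70H/\sqrt d$. By \eqref{eq:d}, $d\le1+(\kappa H/K)^2$ and $H/\sqrt d\le\sqrt H+K/\kappa$. Substituting in \eqref{eq:optdrift} gives
\[
p\le\frac{24nBH}{K^2}+\frac{8ng}{K}+\frac{8n\kappa^2gH^2}{K^3}+\frac{560n\sqrt H}{K}+\frac{560n}{\kappa}.
\]
The last term is less than $1/8$. Since $g\le\gamma_T$ and $g\le\gamma_T^{1/3}H^{2/3}$, the other four terms sum to at most
\[
\frac{24n}{C_3^2}+\frac{568n}{C_3}+\frac{8n\kappa^2}{C_3^3}.
\]
This is at most $1/8$ when $C_3$ is a large enough multiple of $n$. \qed

\subsection{Proof of Lemma~\ref{lem:blind}}\label{app:blind}

In this proof, $C'$ and $C''$ depend only on $n$ and $\mu_{\min}$. Consider one blind run and a slot $s\le t<\sigma$. For $x\in\Mm^\downarrow$, the vector $v=x-\tx(t)$ lies in $\{-1,0,1\}^E$. It is non-negative wherever $U_e(t)\le0$. So \eqref{eq:greedy} with $\bar\mu_e(t)=1$ gives
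\[
Z(t)\cdot v\le U(t)\cdot v+nB\le U(t)^+\cdot v+nB\le nB .
\]
Thus Lemma~\ref{lem:pot}(d) applies to each such $v$. Since $y(t)$ is a convex combination of elements of $\Mm^\downarrow$,
\[
\nabla\Psi_{\mu(t)}(Z(t))\cdot\big(\mu(t)\circ(y(t)-\tx(t))\big)\le0 .
\]
By \eqref{eq:Z} and Lemma~\ref{lem:pot}(b), it follows that
\[
\EE\big[\Psi_{\mu(t)}(Z(t+1))-\Psi_{\mu(t)}(Z(t))\mid\Ff_t\big]\le C'.
\]
Also $\|Z(t+1)\|_\infty\le K+1+B\le3K$. So Lemma~\ref{lem:pot}(c) gives
\[
\Psi_{\mu(t+1)}(Z(t+1))-\Psi_{\mu(t)}(Z(t+1))\le C'K^2\|\mu(t+1)-\mu(t)\|_\infty .
\]
We add these two bounds and sum up to $\sigma$. With Lemma~\ref{lem:pot}(a) and \eqref{eq:over}, this yields
\begin{equation}\label{eq:onerun}
pK^2/4\le C''\,\EE\big[B^2+(\sigma-s)+K^2\gamma(s,\sigma)\big].
\end{equation}

Now condition only on the history at the start of the batch. Let $F\le T$ be the number of its runs that overflow by time $T$. At most $F+1$ of its runs start before $T$, and they occupy disjoint sets of slots. Summing \eqref{eq:onerun} over these runs and taking expectations gives
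\[
K^2\,\EE F/4\le C''\big(B^2(\EE F+1)+T+K^2\gamma_T\big).
\]
If $K^2\ge8C''B^2$, this rearranges to $\EE F\le1+8C''(T/K^2+\gamma_T)$. The lemma follows with $C_4=\max\{2,8C''\}$. \qed

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:lower}

The first construction below is related to the adversarial lower bounds of \cite{AZ,LM}, in which the offline schedule profits from knowing future rates. The second adapts the block construction of \cite{BGZ}, so that the arrivals reveal nothing and the idealized backlog stays small.

Note that $\varepsilon\le1/16$. Divide $[t_0,t_1)$ into $N$ blocks, each with two halves of $L$ slots. Let $\omega_1,\dots,\omega_N$ be independent uniform signs, independent of the history before $t_0$ and of the policy's randomness. Each sign sequence defines an instance. We prove (a) and (b) for every sign sequence, and (c) on average over the signs. Some sign sequence then satisfies all three.

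In both constructions $a_2(t)=1/2$, $\theta_2(t)=1$ and $a_1(t)\le1/2$. For any policy, define the net input
\[
D_e(t)=\sum_{u=t_0}^{t-1}\big(a_e(u)-\theta_e(u)x_e(u)\big).
\]
Whatever the backlog at $t_0$, we have $Q_e(t)\ge D_e(t)^+$. Hence
\begin{equation}\label{eq:work}
Q_1(t_1)+Q_2(t_1)\ge D_1(t_1)+pD_2(t_1)\qquad\text{for all }p\in[0,1].
\end{equation}

The \emph{reference schedule} serves link $1$ in the half of each block where $\mu_1$ is larger, breaking ties arbitrarily. It serves link $2$ in the other half. From empty queues its backlog is $Q_e(t)=\max_{t_0\le u\le t}(D_e(t)-D_e(u))$. An interval $[u,t)$ consists of complete blocks and at most two partial blocks. The partial blocks contribute at most $2L$ for each link. A complete block contributes $0$ for link $2$. To prove (b), it therefore suffices to bound by $4L$ the expected maximal contribution of complete blocks for link $1$.

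\medskip\noindent\textbf{Case 1: $N\varepsilon^2\le1/256$.}
Define a stopped random walk by
\[
p_0=\tfrac12,\qquad \varepsilon_j=\varepsilon\,\one\{|p_{j-1}-\tfrac12|<\tfrac18\},\qquad p_j=p_{j-1}+\varepsilon_j\omega_j .
\]
In block $j$, let $\theta_1(t)=p_{j-1}$ in the first half and $\theta_1(t)=p_j$ in the second half. Let
\[
a_1(t)=\theta_1(t)/2+\varepsilon_j/4 .
\]
Property (a) holds because $|p_j-1/2|\le3/16$. The arrivals to link $1$ in block $j$ total
\[
L(p_{j-1}+p_j+\varepsilon_j)/2=L\max\{p_{j-1},p_j\}.
\]
This equals the reference service, so (b) holds.

For (c), we follow the quantity $D_1+pD_2$ under $\pi$, where $p$ is the current rate of link $1$. In a slot of block $j$, with $p$ held fixed, it increases by
\[
p\big(1-x_1(t)-x_2(t)\big)+\varepsilon_j/4\ge\varepsilon_j/4 .
\]
At the midpoint of block $j$, the change of $p$ adds $\varepsilon_j\omega_jD_2$. Nothing before the midpoint depends on $\omega_j$, so this term has mean zero. That remains true if the policy sees $a(t)$ and $\theta(t)$ before acting in slot $t$. By Chebyshev's inequality,
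\[
\PP(\varepsilon_j=0)\le64\,\EE(p_{j-1}-\tfrac12)^2\le64N\varepsilon^2\le\tfrac14 .
\]
Hence $\EE[D_1(t_1)+p_ND_2(t_1)]\ge2LN\cdot\frac34\cdot\frac\varepsilon4\ge\varepsilon LN/4$. Now (c) follows from \eqref{eq:work}.

\medskip\noindent\textbf{Case 2: $L\varepsilon^2\le1/256$.}
Let $\zeta=1/(8\sqrt L)$, so that $\varepsilon/\zeta\le1/2$. Put $\omega(t)=\omega_j$ in the first half of block $j$, and $\omega(t)=-\omega_j$ in the second half. Given the signs, let $\xi(t)\in\{-1,1\}$ be independent with means $\zeta\omega(t)$. Set
\[
\theta_1(t)=\tfrac12+(\varepsilon/\zeta)\,\xi(t),\qquad a_1(t)=(1+\varepsilon)/4 .
\]
Then $\mu_1(t)=1/2+\varepsilon\omega(t)$, which gives (a).

Under the reference schedule, the net inputs to link $1$ over complete blocks are i.i.d. Their mean is $-\varepsilon L/2$, and their variance is at most $L(\varepsilon/\zeta)^2=64\varepsilon^2L^2$. We use Kingman's bound \cite{Kingman}: a random walk from $0$ whose i.i.d.\ steps have mean $-m<0$ and variance $v$ has expected supremum at most $v/(2m)$. Applied to the blocks in reverse order, it bounds their expected maximal contribution by $64\varepsilon L\le4L$. This proves (b).

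For (c), since $x_1(t)+x_2(t)\le1$, the expected increase of $D_1+D_2/2$ in slot $t$ under $\pi$ is at least
\[
\varepsilon/4-\varepsilon\,\EE[\omega(t)x_1(t)].
\]
Let $t$ lie in block $j$. Condition on the history before the block and on the policy's randomness. Then $x_1(t)$ is a function of fewer than $2L$ variables $\xi(u)$ from this block. The Kullback--Leibler divergence between their joint laws under $\omega_j=1$ and $\omega_j=-1$ is at most
\[
2L\,\zeta\log\frac{1+\zeta}{1-\zeta}\le6L\zeta^2=\frac{3}{32}.
\]
By Pinsker's inequality, the total variation distance between these laws is less than $1/4$. Thus $|\EE[\omega(t)x_1(t)]|\le1/8$. Each of the $2LN$ slots adds at least $\varepsilon/8$ in expectation, and (c) follows from \eqref{eq:work}. \qed

\medskip
If arrivals must be integers, round the cumulative arrivals to each link upward. This reveals nothing new to the policy, does not decrease any $D_e$ for given decisions, and adds at most $1$ to each reference queue. The lower bounds therefore hold for $0$--$1$ arrivals as well, with different absolute constants.

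\end{document}
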